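# A Short Convergence Proof for the Derivative-Incorporated Adaptive Gradient Method in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** FedDA is a federated method of Gao et al. in which the server adds a smoothed gradient difference to an AMSGrad step. We give a short, self-contained proof of its convergence for smooth non-convex objectives. The proof consists of a pathwise inequality for the server and a moment estimate for the clients, and it treats full and partial participation together. It gives the published bounds, with their constants, when $\beta_1\ge 1/2$ and the server learning rate is at least the stabilizing constant $\epsilon$. Two counterexamples show that the published main theorem is false if either restriction is simply deleted. For the whole original parameter range we prove a corrected bound. The rates $O(1/\sqrt{nHT})$ and $O(1/\sqrt{mT})$ hold for every $\beta_1\in[0,1)$.

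**Keywords:** federated learning; adaptive learning rate; gradient difference; non-convex optimization

**MSC:** 68T07; 90C26

## 1. Introduction

In federated learning, clients take several stochastic gradient steps on their own data, and a server combines the resulting displacements. Gao et al. [1] proposed FedDA, whose server uses momentum, coordinatewise learning rates and a derivative term borrowed from proportional–integral–derivative (PID) control. Their main theorem bounds the average squared gradient norm under full participation. A companion theorem covers client sampling.

Their analysis uses five lemmas, an imported estimate of client drift, and a four-term expansion along an extrapolated sequence, carried out once for each participation scheme. Most of this can be avoided by separating the server from the clients. All server mechanisms fit into one deterministic inequality whose weights are known before each round begins. Taking its expectation requires only the bias and variance of a single round. The contributions are the following.

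- We prove one convergence theorem for any number of participating clients from two elementary lemmas. No result from the optimization literature is needed beyond the quadratic upper bound for smooth functions.
- We deduce both bounds of [1] when $\beta_1\ge1/2$ and $\eta\ge\epsilon$. The experiments in [1] use $\beta_1=0.9$ and $\eta=1$.
- We show that the main theorem of [1] is false in its stated generality, so every valid proof must amend it.

Section 2 discusses earlier work, and Section 3 recalls the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 contains the counterexamples, and Section 7 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean. Squares, roots, quotients, maxima and absolute values of vectors are taken coordinatewise. The symbol $\mathbb E_t$ denotes expectation given the history before round $t$.

## 2. Related Work

AMSGrad [2] makes the coordinatewise learning rates non-increasing. Its non-convex analyses [3,4] use an extrapolated sequence to handle momentum. They also replace the current learning rates by the previous ones at a telescoping cost, a device we retain. Alacaoglu et al. [5] simplified these analyses by summing the momentum by parts instead of extrapolating. Theirs is the closest argument to our Lemma 1, although it has no local steps, client sampling or derivative term. We express their idea through a potential with a gradient–momentum cross term, as is customary for heavy-ball methods [6]. The derivative term comes from PID optimizers [7], and the shift we use to remove it is implicit in the auxiliary sequence of [1].

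Reddi et al. [8] introduced adaptive server updates and proved the drift estimate used in [1]. Wang et al. [9] and Li and Li [10] analyzed federated AMSGrad with momentum through auxiliary sequences. In [10], as in our corrected bound, the variance and dimension terms remain present at $\beta_1=0$. Splitting the aggregate into gradient, drift and noise is standard; see [11,12] for recent uses with other algorithms. As in [12], we measure the sampling noise at the clients' common starting point. Our simplification lies in reducing the entire server analysis to Lemma 1 and in replacing the unrolled drift recursion by one linear inequality.

## 3. Problem Formulation and Algorithm Design

The problem is

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f^*=\inf f>-\infty. \tag{1}
$$

Fix $\eta,\eta_l,\epsilon>0$, $\beta_1,\beta_2\in[0,1)$, $\nu\in\mathbb R$, and integers $H\ge1$ and $1\le m\le n$.

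**Algorithm 1** (FedDA [1]). Start from a given $x_1$, with $\mathbf m_0=\mathbf v_0=\hat{\mathbf v}_0=\mathbf d_0=\hat\Gamma_0=0$. For $t=1,\dots,T$:

1. Draw a uniformly random set $S_t$ of $m$ clients, independently of the past.
2. Each $i\in S_t$ sets $x_{i,t}^0=x_t$ and computes $x_{i,t}^{h+1}=x_{i,t}^h-\eta_l g_{i,t}^h$ for $0\le h<H$, where $g_{i,t}^h$ is a stochastic gradient of $f_i$ at $x_{i,t}^h$.
3. The server forms $\Gamma_t=\frac1m\sum_{i\in S_t}(x_{i,t}^H-x_t)$ and computes

$$
\begin{aligned}
\mathbf m_t&=\beta_1\mathbf m_{t-1}+(1-\beta_1)\Gamma_t, &
\mathbf v_t&=\beta_2\mathbf v_{t-1}+(1-\beta_2)\Gamma_t^2,\\
\hat{\mathbf v}_t&=\max\{\hat{\mathbf v}_{t-1},\mathbf v_t\}, &
A_t&=\operatorname{diag}\big(1/(\sqrt{\hat{\mathbf v}_t}+\epsilon)\big),\\
\hat\Gamma_t&=A_t\Gamma_t, &
\mathbf d_t&=\beta_1\mathbf d_{t-1}+(1-\beta_1)(\hat\Gamma_t-\hat\Gamma_{t-1}).
\end{aligned}
$$

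4. The new model is $x_{t+1}=x_t+\eta A_t\mathbf m_t+\nu\mathbf d_t$.

## 4. Main Theoretical Results

We work under the assumptions of [1]. Each stochastic gradient uses a fresh, independent sample.

**Assumption 1.** (Smoothness) Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** (Unbiased and bounded gradient) At every point $x$, a stochastic gradient $g$ of $f_i$ satisfies $\mathbb Eg=\nabla f_i(x)$ and $\|g\|\le B$.

**Assumption 3.** (Bounded variance) At every point $x$, we have $\mathbb E\|g-\nabla f_i(x)\|^2\le\delta_l^2$ and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta_g^2$.

A variance is at most the second moment, so we may take $\delta_l\le B$. Write

$$
\begin{gathered}
\Delta=f(x_1)-f^*,\qquad \kappa=\frac{\beta_1}{1-\beta_1},\qquad \tau=\eta_lHL,\qquad \gamma=\eta\eta_lH,\qquad K=\eta_lHB+\epsilon,\\
\Lambda=\Big(\kappa+\frac12\Big)\eta+|\nu|,\qquad p=\frac{n-m}{m(n-1)},\qquad \sigma^2=\frac{\delta_l^2}{mH}+p\,\delta_g^2,
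\end{gathered}
$$

with $p=0$ when $m=n$.

**Theorem 1.** (Full or Partial Client Participation) *Let Assumptions 1–3 hold, and let*

$$
\tau\le\tfrac16,\qquad 2\tau\Lambda\le\epsilon. \tag{2}
$$

*Then*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le 2K\left[\frac{\Delta}{\gamma T}+\frac{D_1}{T}+D_2+\frac{3\tau^2B^2}{2\epsilon}\right], \tag{3}
$$

*where*

$$
D_1=\frac{(1+\kappa)B^2d}{\epsilon}+\frac{\kappa^2\gamma LB^2}{2\epsilon^2},\qquad
D_2=\frac{3\tau\Lambda\sigma^2}{2\epsilon^2}+\frac{3\tau^2}{2\epsilon}\Big(\frac{\delta_l^2}{H}+\delta_g^2\Big).
$$

*The last term in (3) can be omitted if*

$$
2\tau\Lambda+6\tau^2K\le\epsilon. \tag{4}
$$

We next state the results of [1] in this notation. Some formulas in our copy of [1] are typographically corrupted, so we take the constants from their derivation in Equations (31)–(47) there. Both theorems assume $\tau\le1/8$ and assert a bound of the form

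$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le 4K\left[\frac{\Delta}{\gamma T}+\frac{C_1}{T}+C\right],\qquad
C_1=\frac{\kappa B^2d}{\epsilon}+\frac{\kappa^2\gamma LB^2d}{\epsilon^2}. \tag{5}
$$

**(F) Full participation** ([1], Theorem 1). Here $m=n$. With $Z=3(\kappa^2\eta^2+\eta^2+\nu^2)/(2\eta)$, the step-size condition is $2\tau KZ\le\epsilon^2$, and

$$
C=\frac{5\tau^2}{2\epsilon}\Big(\frac{\delta_l^2}{H}+6\delta_g^2\Big)+\frac{3\tau\kappa^2\eta\,\delta_l^2}{2nH\epsilon^2}+\frac{6\tau\nu^2B^2}{\eta\epsilon^2}.
$$

**(P) Partial participation** ([1], Theorem 2). With $Z=\eta+(1+3\kappa^2\eta^2+3\nu^2)/2$, the two conditions imposed after Equation (45) of [1] are $2(1-p)\tau KZ\le\epsilon^2$ and $24p(1+30\tau^2)\tau KZ\le\epsilon^2$. We take

$$
C=\frac{5\tau^2}{2\epsilon}\Big(\frac{\delta_l^2}{H}+6\delta_g^2\Big)+\frac{\tau Z}{\epsilon^2}\Big(\frac{\delta_l^2}{mH}+3p\,\delta_g^2\Big).
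$$

In case (P), the derivation in [1] has further non-negative terms and ends with the factor $8K$, so (5) is the stronger assertion. Where the step-size conditions of [1] use $HB+\epsilon$ as an upper bound for $K$ (valid for $\eta_l\le1$), we keep $K$.

**Theorem 2.** (The Bounds of Gao et al.) *Let Assumptions 1–3 hold, together with $\tau\le1/8$ and the conditions in (F) or (P).*

*(a) The bound (3) holds.*

*(b) If $\eta\ge\epsilon$ and $\beta_1\ge1/2$, then (5) holds.*

*(c) If $\eta\ge\epsilon$ and $0<\beta_1<1/2$, then (5) holds with its right side multiplied by $\kappa^{-2}$.*

*In (b) and (c), the hypothesis $\eta\ge\epsilon$ may be replaced by (4).*

**Remark 1.** The unrestricted statement (F) is false. It fails for every $\beta_1\le1/5$ even when $\eta\ge\epsilon$ (Example 1), and for every $\beta_1$ when $\eta$ is unrestricted (Example 2). We do not decide whether the extra factor in (c) can be removed for $1/5<\beta_1<1/2$ in case (F), or for $\beta_1<1/2$ in case (P).

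**Corollary 1.** *Let Assumptions 1–3 hold and $\beta_1\in[0,1)$. Put $M=nH$ under full participation and $M=m$ otherwise. Choose $\eta=\sqrt M$, $|\nu|\le\eta$ and $\eta_l=c/(LH\sqrt T)$, where $c>0$ is sufficiently small in terms of $\beta_1$, $\epsilon$ and $B/L$. Then, for $T\ge M$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=O\Big(\frac1{\sqrt{MT}}\Big),
$$

*with a constant independent of $n,m,H,T$.*

**Remark 2.** In (3), the derivative gain $\nu$ multiplies the variance $\sigma^2$, whereas in (F) its square multiplies $B^2$. This is why $\nu$ may be as large as $\eta$ without losing the speedup in the number of clients.

## 5. Performance Analysis

Let $G_t=-\Gamma_t/(\eta_lH)$, the average of the $mH$ stochastic gradients of round $t$. Assumption 2 and the definitions give

$$
\|\nabla f\|\le B,\qquad \|\Gamma_t\|,\|\mathbf m_t\|\le\eta_lHB,\qquad \epsilon^{-1}I=A_0\succeq A_1\succeq\dots\succeq K^{-1}I. \tag{6}
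$$

Put $\rho=\tau\Lambda/\epsilon$, $\langle a,b\rangle_t=\langle a,A_{t-1}b\rangle$ and $\|a\|_t^2=\langle a,a\rangle_t$. This inner product is determined before round $t$.

**Lemma 1.** (Server) *On every sample path,*

$$
\sum_{t=1}^T\Big(\langle\nabla f(x_t),G_t\rangle_t-\rho\|G_t\|_t^2\Big)\le\frac\Delta\gamma+D_1 .
$$

**Proof of Lemma 1.** Let $q_t=A_t\mathbf m_t$, and let $w_t=\beta_1w_{t-1}+(1-\beta_1)\hat\Gamma_t$ with $w_0=0$. By linearity, $\mathbf d_t=w_t-w_{t-1}$. Hence $u_t=x_t-\nu w_{t-1}$ satisfies $u_{t+1}=u_t+\eta q_t$.

By (6), both $|q_t|$ and $|w_t|$ are at most $(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}|A_{s-1}\Gamma_s|$ in each coordinate. Jensen's inequality and summation over $t$ give

$$
\sum_{t=1}^T\|q_t\|^2\le N,\qquad \sum_{t=1}^T\|w_t\|^2\le N,\qquad\text{where } N=\sum_{t=1}^T\|A_{t-1}\Gamma_t\|^2. \tag{7}
$$

Consider $V_t=f(u_t)+\kappa\eta\langle\nabla f(u_t),q_{t-1}\rangle$. Smoothness, applied to $f(u_{t+1})$ and to $\nabla f(u_{t+1})$, yields

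$$
V_{t+1}-V_t\le\eta\big\langle\nabla f(u_t),(1+\kappa)q_t-\kappa q_{t-1}\big\rangle+\big(\kappa+\tfrac12\big)L\eta^2\|q_t\|^2 .
$$

The momentum recursion reads $(1+\kappa)\mathbf m_t-\kappa\mathbf m_{t-1}=\Gamma_t$, so

$$
(1+\kappa)q_t-\kappa q_{t-1}=A_{t-1}\Gamma_t-(1+\kappa)(A_{t-1}-A_t)\mathbf m_t .
$$

Substitute this identity, and use (6) and $\|\nabla f(u_t)-\nabla f(x_t)\|\le L|\nu|\|w_{t-1}\|$:

$$
\begin{aligned}
V_{t+1}-V_t\le{}&-\gamma\langle\nabla f(x_t),G_t\rangle_t+(1+\kappa)\gamma B^2\operatorname{tr}(A_{t-1}-A_t)\\
&+L\eta|\nu|\,\|w_{t-1}\|\,\|A_{t-1}\Gamma_t\|+\big(\kappa+\tfrac12\big)L\eta^2\|q_t\|^2 .
\end{aligned}
$$

Now sum over $t$. The traces add up to at most $d/\epsilon$. By (7), Cauchy–Schwarz and $A_{t-1}^2\preceq A_{t-1}/\epsilon$, the second line adds up to at most $L\eta\Lambda N\le\gamma\rho\sum_t\|G_t\|_t^2$. Finally, $V_1=f(x_1)$, and smoothness gives

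$$
V_{T+1}\ge f(u_{T+1}+\kappa\eta q_T)-\frac L2\|\kappa\eta q_T\|^2\ge f^*-\frac{\kappa^2\gamma^2LB^2}{2\epsilon^2}.
$$

Rearranging and dividing by $\gamma$ proves the lemma. ∎

**Lemma 2.** (Clients) *If $\tau\le1/6$, then $G_t=\nabla f(x_t)+\zeta_t+b_t$, where*

$$
\mathbb E_t\zeta_t=0,\qquad \mathbb E_t\|\zeta_t\|^2\le\sigma^2,\qquad \mathbb E_t\|b_t\|^2\le\tau^2\Big(\frac{\delta_l^2}{H}+\delta_g^2+\|\nabla f(x_t)\|^2\Big).
$$

**Proof of Lemma 2.** Condition on the past and drop the index $t$. Define

$$
e_i^h=g_i^h-\nabla f_i(x_i^h),\qquad z_i=\nabla f_i(x)-\nabla f(x),\qquad r_i^h=\nabla f_i(x_i^h)-\nabla f_i(x).
$$

The decomposition holds with

$$
\zeta=\frac1{mH}\sum_{i\in S}\sum_{h<H}e_i^h+\frac1m\sum_{i\in S}z_i,\qquad b=\frac1{mH}\sum_{i\in S}\sum_{h<H}r_i^h .
$$

Given $S$, the $e_i^h$ are martingale differences. The first part of $\zeta$ is therefore centered, is orthogonal to the second part, and has second moment at most $\delta_l^2/(mH)$.

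Since $\sum_{i=1}^nz_i=0$, the second part is centered, and it vanishes if $m=n$. Otherwise put $s^2=\frac1n\sum_i\|z_i\|^2\le\delta_g^2$. The average of $\langle z_i,z_j\rangle$ over $i\ne j$ is $-s^2/(n-1)$, so this part has second moment $\frac{s^2}{m}\big(1-\frac{m-1}{n-1}\big)=ps^2$. This proves the claims on $\zeta$.

To bound $b$, choose $j$ uniformly from $S$, independently of the samples. Then $j$ is uniform on all clients. Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, and set

$$
R=\frac1H\sum_{h<H}\|r_j^h\|_{L^2}\le 2B,\qquad Q^2=\|\nabla f_j(x)\|_{L^2}^2\le\delta_g^2+\|\nabla f(x)\|^2 .
$$

The Jensen and Minkowski inequalities give $\|b\|_{L^2}\le R$. Since $x_j^h-x=-\eta_l\sum_{k<h}\big(e_j^k+\nabla f_j(x)+r_j^k\big)$, smoothness gives

$$
\|r_j^h\|_{L^2}\le\eta_lL\big(\sqrt h\,\delta_l+hQ+HR\big).
$$

Over $0\le h<H$, the averages of $\sqrt h$ and $h$ are at most $\frac23\sqrt H$ and $\frac12H$. Averaging and applying Cauchy–Schwarz, we obtain

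$$
(1-\tau)R\le\tau\Big(\frac{2\delta_l}{3\sqrt H}+\frac Q2\Big)\le\frac56\,\tau\sqrt{\frac{\delta_l^2}{H}+Q^2}.
$$

As $1-\tau\ge5/6$, the claim on $b$ follows. ∎

**Proof of Theorem 1.** Write $a=\nabla f(x_t)$. The summand in Lemma 1 equals

$$
(1-\rho)\|a\|_t^2+(1-2\rho)\langle a,\zeta_t+b_t\rangle_t-\rho\|\zeta_t+b_t\|_t^2 .
$$

Here $\rho\le1/2$ by (2), and $\mathbb E_t\langle a,\zeta_t\rangle_t=0$. Young's inequality gives

$$
\langle a,b_t\rangle_t\ge-\tfrac14\|a\|_t^2-\|b_t\|_t^2,\qquad \|\zeta_t+b_t\|_t^2\le\tfrac32\|\zeta_t\|_t^2+3\|b_t\|_t^2 .
$$

By (6) and Lemma 2, the conditional expectation of the summand is thus at least

$$
\frac{3-2\rho}{4K}\|a\|^2-\frac{3}{2\epsilon}\Big(\rho\sigma^2+\mathbb E_t\|b_t\|^2\Big)
\ge\frac{\|a\|^2}{2K}-D_2+\Big(\frac{1-2\rho}{4K}-\frac{3\tau^2}{2\epsilon}\Big)\|a\|^2 .
$$

The last term is always at least $-3\tau^2B^2/(2\epsilon)$, and it is non-negative under (4). Taking expectations in Lemma 1 proves both assertions. ∎

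The remaining two proofs only compare constants.

**Proof of Theorem 2.** In both cases, $\tau KZ\le(\frac12+\frac1{24})\epsilon^2$. The inequality $\frac14+\frac32s^2\ge\frac{13}{12}|s|$ shows that both choices of $Z$ satisfy

$$
Z\ge\eta+\tfrac{13}{12}(\kappa\eta+|\nu|)\ge\tfrac{13}{12}\big(\Lambda+\tfrac38\eta\big).
$$

Hence $2\tau K(\Lambda+\frac38\eta)\le\epsilon^2$. Since $K\ge\epsilon$, this implies (2) and proves (a). If $\eta\ge\epsilon$, then $\tau\le1/8$ also gives

$$
2\tau\Lambda+6\tau^2K\le2\tau\Lambda+\tfrac34\tau K\le\frac{2\tau K}{\epsilon}\big(\Lambda+\tfrac38\eta\big)\le\epsilon,
$$

which is (4).

Put $\mu=\max\{1,\kappa^{-2}\}$, so that $1+\kappa\le2\mu\min\{\kappa,\kappa^2\}$. Then $D_1\le2\mu C_1$, and it remains to check $D_2\le2\mu C$. In case (P), this follows from $\Lambda\le Z$. In case (F), it follows from $\sigma^2=\delta_l^2/(nH)\le B^2$ and

$$
\Lambda\le(1+\kappa)\eta+\frac{\nu^2}{2\eta}\le2\mu\kappa^2\eta+\frac{\nu^2}{2\eta}.
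$$

Theorem 1 now gives (b) and (c). ∎

**Proof of Corollary 1.** We have $\tau=c/\sqrt T$, $K\le\epsilon+cB/L$ and $\tau\Lambda\le c(\kappa+\frac32)\sqrt{M/T}$. Thus (2) and (4) hold for small $c$. Moreover, $\gamma T=c\sqrt{MT}/L$ and $\sigma^2\le(\delta_l^2+\delta_g^2)/M$. Every term of (3) is therefore $O(1/\sqrt{MT})$ or $O(1/T)$, and $T\ge M$. ∎

## 6. Counterexamples

Both examples use $\nu=\beta_2=0$. Neither the hypotheses nor the conclusion of (5) depends on $\beta_2$.

**Example 1.** (Small momentum) *For every $\beta_1\le1/5$, statement (F) fails on an instance with $\eta\ge\epsilon$.*

Take $n=H=d=\epsilon=1$, $x_1=0$ and $f(x)=\mathbb E|x-\xi|$, with $\xi$ uniform on $[-1,1]$. Use the stochastic gradient $\operatorname{sign}(x-\xi)$. Then $f'(x)$ is $x$ clipped to $[-1,1]$, and the assumptions hold with $L=B=\delta_l=1$ and $\delta_g=0$. Put $s=1/20$ and $\eta=sK/\eta_l$. Since $\kappa\le1/4$, the conditions in (F) and $\eta\ge\epsilon$ hold for small $\eta_l$.

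Here $A_t=1/K$ for $t\ge1$, so $|x_{t+1}-x_t|\le s$. With $x_0=0$, the sequence $y_t=x_t+\kappa(x_t-x_{t-1})$ satisfies $y_{t+1}=y_t-sG_t$. Whenever $|y_t|\ge1+s$, we have $G_t=\operatorname{sign}y_t$ almost surely. Hence $|y_t|\le1+2s$ and $|x_t|\le1+3s$ for all $t$.

Telescoping $\mathbb Ey_{t+1}^2-\mathbb Ey_t^2=s^2-2s\,\mathbb E[y_tf'(x_t)]$ shows that the time average of $\mathbb E[y_tf'(x_t)]$ tends to $s/2$. Smoothness also gives

$$
y_tf'(x_t)\le(1+3s)f'(x_t)^2+\kappa\big(f(x_t)-f(x_{t-1})+s^2/2\big).
$$

Consequently,

$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb Ef'(x_t)^2\ge\frac{s(1-\kappa s)}{2(1+3s)}>0.42\,s .
$$

The right side of (5) tends to $10K\eta_l^2+6\kappa^2K^2s$, which is below $0.38\,s$ for small $\eta_l$. This contradicts (F). The cause is a variance term lost between Equations (35) and (36) of [1].

**Example 2.** (Small server learning rate) *For every $\beta_1\in[0,1)$, statement (F) fails on an instance with one client and exact gradients.*

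We construct a bounded objective on which every round returns the same displacement $\Gamma$, and the server moves forever along a line where the gradient is large.

Let $\Gamma^\circ=(1,\frac1d,\dots,\frac1d)$, and let $e$ be the unit vector along

$$
\Gamma^\circ/(\Gamma^\circ+\tfrac1d)=\big(\tfrac d{d+1},\tfrac12,\dots,\tfrac12\big).
$$

Then $0<\langle\Gamma^\circ,e\rangle\le3/\sqrt d$ and $\|\Gamma^\circ\|\ge1$. For large $d$, we can therefore choose $\lambda,\alpha>0$ and a unit vector $e'\perp e$ such that

$$
\Gamma:=\lambda\Gamma^\circ=\tfrac12\alpha^2e+3e',
$$

where $\alpha\to0$ as $d\to\infty$. Set $\epsilon=\lambda/d$. Then $\Gamma/(|\Gamma|+\epsilon)$ is parallel to $e$.

Fix a smooth function $\phi$ with compactly supported derivative, with $\phi(z)=z$ on $[-1,3]$ and $|\phi''|\le1/48$. Fix a smooth function $\omega$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. In the coordinates $\theta=\langle x,e\rangle$ and $z=\langle x,e'\rangle$, define

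$$
f(x)=-\phi(z)-\sum_{k=0}^2\omega(z-k)\,\psi_k(\theta,z),
$$

where, with $r=\alpha\cos(\theta-\frac{\alpha^2}2)+\alpha\sin(\theta-\frac{\alpha^2}2)$,

$$
\psi_0=\alpha z\cos\theta,\qquad \psi_1=\alpha(z-1)\sin\theta-\frac{\alpha^2}4\sin2\theta,\qquad \psi_2=\frac{r^2}2-(z-2)r .
$$

Both $f$ and $\nabla f$ are bounded. The Hessian of the sum over $k$ is uniformly $O(\alpha)$, so $L=1/24$ is valid for large $d$. Take $\eta_l=1$ and $H=3$, so that $\tau=1/8$. For small $\alpha$, direct differentiation shows that the three local steps from any point $(\theta,0)$ are

$$
(\theta,0)\mapsto(\theta,\,1+\alpha\cos\theta)\mapsto\Big(\theta+\frac{\alpha^2}2,\;2+\alpha\cos\theta+\alpha\sin\theta\Big)\mapsto\Big(\theta+\frac{\alpha^2}2,\;3\Big).
$$

Their total displacement is $\Gamma$. Starting from $x_1=0$, induction gives $\Gamma_t=\Gamma$, $\hat{\mathbf v}_t=\Gamma^2$, $\mathbf m_t=(1-\beta_1^t)\Gamma$ and $x_t\in\mathbb Re$. Thus $\|\nabla f(x_t)\|\ge1-\alpha$ for every $t$ and every $\eta>0$.

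For small $\eta$, the condition in (F) holds. But $\delta_l=\delta_g=\nu=0$ gives $C=0$, so the right side of (5) tends to zero, a contradiction.

The same construction refutes (P). Use identical clients, and replace $f$ and $\epsilon$ by $R^2f(\cdot/R)$ and $R\epsilon$ with $R$ large. This leaves $\tau$ and $Z$ unchanged and divides $K/\epsilon^2$ by $R$.

The example also shows that the last term of (3) cannot be omitted unconditionally. The corresponding gap in [1] is in Equation (29), where a Euclidean drift bound is absorbed into a preconditioned norm.

## 7. Conclusions

The convergence of FedDA follows from a pathwise inequality for the server and a one-round estimate for the clients. The same argument covers full and partial participation and gives the rates announced in [1] for every momentum parameter. It recovers the explicit bounds of [1] for $\beta_1\ge1/2$ and $\eta\ge\epsilon$. Outside this range those bounds can fail, and Theorem 1 provides a valid replacement.

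## References

1. Gao, H.; Wu, Q.; Cao, H.; Zhao, X.; Zhu, J.; Zhang, M. A derivative-incorporated adaptive gradient method for federated learning. *Mathematics* 2023, 11.
2. Reddi, S.J.; Kale, S.; Kumar, S. On the convergence of Adam and beyond. ICLR, 2018.
3. Chen, X.; Liu, S.; Sun, R.; Hong, M. On the convergence of a class of Adam-type algorithms for non-convex optimization. ICLR, 2019.
4. Zhou, D.; et al. On the convergence of adaptive gradient methods for nonconvex optimization. arXiv:1808.05671, 2018.
5. Alacaoglu, A.; Malitsky, Y.; Mertikopoulos, P.; Cevher, V. A new regret analysis for Adam-type algorithms. ICML, 2020; arXiv:2003.09729.
6. Gadat, S.; Panloup, F.; Saadane, S. Stochastic heavy ball. arXiv:1609.04228, 2016.
7. An, W.; Wang, H.; Sun, Q.; Xu, J.; Dai, Q.; Zhang, L. A PID controller approach for stochastic optimization of deep networks. CVPR, 2018.
8. Reddi, S.; Charles, Z.; Zaheer, M.; Garrett, Z.; Rush, K.; Konečný, J.; Kumar, S.; McMahan, H.B. Adaptive federated optimization. ICLR, 2021.
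9. Wang, Y.; Lin, L.; Chen, J. Communication-efficient adaptive federated learning. ICML, 2022; arXiv:2205.02719.
10. Li, X.; Li, P. Analysis of error feedback in federated non-convex optimization with biased compression. arXiv:2211.14292, 2022.
11. Wang, Z.; Dadras, A.; Yurtsever, A. Adaptive federated optimization across smooth and nonsmooth regimes. arXiv:2610.39716, 2026.
12. Sun, Y.; Tao, D. A consistency principle for federated learning. arXiv:2611.39510, 2026.
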